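# A Short Convergence Proof for Adaptive Linear Quadratic Control Using Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Bradtke, Ydstie and Barto that policy iteration, with Q-functions estimated by recursive least squares over intervals of a fixed and sufficient length, converges to the optimal linear quadratic regulator. As in their paper, the plant is noise-free, the state cost is positive semidefinite, the regressor is persistently excited, and the initial and optimal gains are stabilizing. The proof rests on one Lyapunov inequality, obtained from the monotonicity of exact policy improvement. For a discount factor below one, stability refers to the discounted closed loop, and an example shows that this qualification cannot be removed.

## 1 Introduction

A stabilizing controller for an unknown linear plant can be improved by estimating its Q-function and minimizing the estimate over the control. Bradtke, Ydstie and Barto [1] analyzed the repetition of this step for Linear Quadratic Regulation (LQR). Their theorem says that, under persistent excitation, one finite estimation interval keeps every controller stabilizing and gives convergence to the optimum. The difficulty is a feedback loop: estimation errors perturb the policy, and each change of policy creates a new estimation error. The proof in [1] handles this loop with two-sided quadratic bounds on the cost improvement, perturbation bounds for the gain, and a pair of coupled recursions.

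Convergence of exact policy iteration is due to Kleinman [8] and, in discrete time, Hewer [6]. The later work closest to [1] treats the evaluation error as an external input. Krauth, Tu and Recht [9] use a contraction property of the Riccati operator in Thompson's metric. Pang and Jiang [12] prove local input-to-state stability and then show that the iterates reach the local region. Rodríguez, Sosa and Becerril [13] give a local analysis with explicit constants. The global results of [9, 12] and the results of [13] assume a positive definite state cost, and to deduce the theorem of [1] from them one must still close the loop through the estimator. Na and Lee [11] analyze a different algorithm, an actor-critic iteration, also with positive definite costs.

The proof below closes the loop in one line. It needs no quantitative bound on the improvement, no contraction metric, and no division into local and global phases. It does not assume that exact policy iteration converges, since this is the special case of zero error. It covers semidefinite state costs and all discount factors, provided that an optimal stabilizing gain exists and that stability is understood as in Section 2.

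The idea of adding a trace to an estimation error to form a Lyapunov function comes from [1]. Our change is to use the trace of the Q-matrix together with the error at the *start* of an estimation interval. This sum is a locally Lipschitz function of the previous estimate alone, and monotonicity bounds it whenever that estimate is exact. The other ingredients are classical. Monotone improvement goes back to [6, 7, 8], the eigenvector argument for stability is of a kind standard for Riccati equations [10], and the least squares identity is in [5]. The state-action matrix notation is used, for example, in [11]. The descent inequality has the form of Caristi's condition [2], and the error bound is a relative one, as in inexact Newton methods [4].

## 2 Problem Statement

The plant and its one-step cost are

$$x_{t+1}=Ax_t+Bu_t,\qquad c_t=x_t'Ex_t+u_t'Fu_t,$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $E\succeq0$ and $F\succ0$. Costs are discounted by a factor $\gamma\in[0,1]$. For a feedback gain $U$ put $A_U=\sqrt\gamma\,(A+BU)$. We call $U$ *stabilizing* if the spectral radius $\rho(A_U)$ is less than one. Such gains form an open set. Under a stabilizing feedback $u_t=Ux_t$, the total cost $\sum_t\gamma^tc_t$ equals $x_0'K_Ux_0$ for a matrix $K_U\succeq0$.

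In [1] policies are stabilizing by convention, and the existence of an optimal one is part of the problem statement. Accordingly, $U^*$ denotes a stabilizing gain whose cost matrix $K^*$ satisfies

$$K^*\preceq K_U\qquad\text{for every stabilizing }U.\tag{1}$$

For $\gamma=1$ our notion of stability is the usual one. For $\gamma<1$, the problem statement of [1] asks for $\rho(A+BU)<1$, whereas the proof there certifies stability by finiteness of the discounted cost (its inequality (15)). The first property implies ours, and ours implies the second. Section 6 shows that the theorem is false if its conclusion is read in the first sense, and gives a condition under which that reading does hold.

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. We use two elementary facts about a symmetric matrix $X$:

$$X\succeq0\quad\Longrightarrow\quad\|X\|\le\operatorname{tr}X,\tag{2}$$

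$$\rho(Z)<1\ \text{ and }\ X-Z'XZ=Y\succeq0\quad\Longrightarrow\quad X=\sum_{i\ge0}(Z^i)'YZ^i\succeq Y.\tag{3}$$

The first follows by diagonalizing $X$, and the second by telescoping.

## 3 Q-functions and Policy Improvement

Define

$$C=\begin{bmatrix}E&0\\0&F\end{bmatrix},\qquad M=\sqrt\gamma\,\begin{bmatrix}A&B\end{bmatrix},\qquad J_U=\begin{bmatrix}I\\U\end{bmatrix},\qquad Z_U=J_UM.$$

Since $A_U=MJ_U$, the matrices $A_U$ and $Z_U$ have the same spectral radius.

The Q-function of a stabilizing gain $U$ is the cost of applying $u$ in state $x$ and following $U$ afterwards. It is the quadratic form $z'H_Uz$ in the column vector $z=(x,u)$, where

$$H_U=C+M'K_UM,\qquad K_U=J_U'H_UJ_U.\tag{4}$$

Eliminating $K_U$ gives

$$H_U=C+Z_U'H_UZ_U.\tag{5}$$

By (3) with $Y=0$, this linear system for $H_U$ is nonsingular, so $H_U$ depends smoothly on $U$. We write $H^*=H_{U^*}$. By (1) and (4), $H_U\succeq H^*\succeq C$.

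Let $G$ be a symmetric matrix, partitioned like $C$, with $G_{22}\succ0$. Its *greedy gain* is $g(G)=-G_{22}^{-1}G_{21}$. Completing the square shows that, for $V=g(G)$ and every $U$,

$$J_U'GJ_U=J_V'GJ_V+(U-V)'G_{22}(U-V).\tag{6}$$

In particular, $Z_U'GZ_U\succeq Z_V'GZ_V$.

Let $\mathcal D$ be the set of symmetric $G$ for which $G_{22}\succ0$ and $g(G)$ is stabilizing. This set is open in the space of symmetric matrices. Policy improvement followed by exact evaluation is the smooth map

$$T(G)=H_{g(G)},\qquad G\in\mathcal D.$$

## 4 Direct Estimation of Q-functions

Let $\bar z$ list the monomials $z_iz_j$ with $i\le j$. Let $\Theta(G)$ list the matching coefficients, $G_{ii}$ and $2G_{ij}$, so that $z'Gz=\bar z'\Theta(G)$. Then

$$\|G\|\le\|\Theta(G)\|\le\sqrt2\,\|G\|.\tag{7}$$

Evaluating (5) at $z_t=(x_t,u_t)$, for any input $u_t$, gives the regression

$$c_t=\phi_t'\Theta(H_U),\qquad\phi_t=\bar z_t-\gamma\,\overline{J_Ux_{t+1}}.\tag{8}$$

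Recursive Least Squares (RLS) processes the $i$th observation of an interval, made at time $t$, by

$$\hat\theta(i)=\hat\theta(i-1)+\frac{P(i-1)\phi_t\,\bigl(c_t-\phi_t'\hat\theta(i-1)\bigr)}{1+\phi_t'P(i-1)\phi_t},\tag{9a}$$

$$P(i)=P(i-1)-\frac{P(i-1)\phi_t\phi_t'P(i-1)}{1+\phi_t'P(i-1)\phi_t}.\tag{9b}$$

It starts from $P(0)=P_0\succ0$, whose least eigenvalue we denote by $p_0$.

Fix $\epsilon_0>0$. Our excitation assumption is that every estimation interval carried out by the algorithm satisfies

$$\sum_{t=kN}^{(k+1)N-1}\phi_t\phi_t'\succeq N\epsilon_0I,\tag{10}$$

where $N$ is the length of the intervals and $k$ is the index of the interval. The persistent excitation condition of [1] requires the average of $\phi_t\phi_t'$ over every window of length at least $N_0$ to lie between $\epsilon_0I$ and $\bar\epsilon_0I$. It therefore implies (10) for all $N\ge N_0$.

## 5 Adaptive Policy Iteration for LQR

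Figure 1 shows the algorithm of [1] in this notation.

> Choose a stabilizing gain $U_0$ and any symmetric initial estimate $\hat H_{-1}$.
>
> For $k=0,1,2,\dots$
>
> 1. Set $\hat\theta(0)=\Theta(\hat H_{k-1})$ and $P(0)=P_0$.
> 2. For $N$ time steps, apply $u_t=U_kx_t+e_t$ and update by (9), using $U=U_k$ in (8).
> 3. Let $\hat H_k$ be the symmetric matrix with $\Theta(\hat H_k)=\hat\theta(N)$.
> 4. Set $U_{k+1}=g(\hat H_k)$.

Figure 1: Adaptive policy iteration with exploration signal $e_t$.

**Theorem 1 (Convergence of adaptive policy iteration).** *In the setting of Section 2, let $U^*$ be an optimal stabilizing gain. Fix a stabilizing $U_0$, a symmetric $\hat H_{-1}$, $P_0\succ0$ and $\epsilon_0>0$. There is an $N_1<\infty$ such that, for every $N\ge N_1$ and every run of the algorithm satisfying (10), all the gains $U_k$ are well defined and stabilizing, and*

$$\hat H_k\to H^*,\qquad U_k\to U^*.$$

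Taking $N\ge\max(N_0,N_1)$ gives Theorem 1 of [1]. Controllability, which is also assumed there, is not needed once $U^*$ and the excitation are given.

**Proof.** We use one lemma on exact policy improvement and one on RLS. They are proved in the appendices. Let $\mathcal H$ be the closure of $\{H_U:U\text{ stabilizing}\}$.

**Lemma 1.** *We have $g(H^*)=U^*$. Every $H\in\mathcal H$ belongs to $\mathcal D$ and satisfies $T(H)\preceq H$, with equality only if $H=H^*$.*

**Lemma 2.** *If $U_k$ is stabilizing and (10) holds on interval $k$, then*

$$\|\hat H_k-H_{U_k}\|\le\epsilon_N\|\hat H_{k-1}-H_{U_k}\|,\qquad\epsilon_N=\frac{\sqrt2}{p_0\epsilon_0N}.$$

*The Lyapunov function.* For $G\in\mathcal D$ define

$$s(G)=\operatorname{tr}T(G)+\|G-T(G)\|.$$

If $H\in\mathcal H$, then $H-T(H)\succeq0$ by Lemma 1, and (2) gives

$$s(H)\le\operatorname{tr}H.\tag{11}$$

As long as $U_k$ is stabilizing, write

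$$H_k=H_{U_k},\qquad d_k=\|\hat H_{k-1}-H_k\|,\qquad s_k=\operatorname{tr}H_k+d_k.$$

The number $s_0$ is fixed by the initial data and does not depend on $N$.

*Choice of $N$.* The set $S=\{H\in\mathcal H:\operatorname{tr}H\le s_0\}$ is compact by (2), and it lies in the open set $\mathcal D$. So for some $r>0$, the compact set $S_r$ of symmetric matrices within distance $r$ of $S$ also lies in $\mathcal D$. The derivative of $T$ is bounded on $S_r$. Hence $s$ is Lipschitz, with one constant $L$, on all closed balls of radius $r$ centered in $S$. Choose $N_1$ so that

$$\epsilon_Ns_0\le r\quad\text{and}\quad\epsilon_NL\le\tfrac12\qquad\text{for all }N\ge N_1.$$

*Descent.* Suppose that $U_k$ is stabilizing and $s_k\le s_0$, as is true for $k=0$. Then $H_k\in S$ and $d_k\le s_0$, so Lemma 2 gives $\|\hat H_k-H_k\|\le\epsilon_Nd_k\le r$. Thus $\hat H_k\in\mathcal D$. This means that $U_{k+1}$ is defined and stabilizing, and that $H_{k+1}=T(\hat H_k)$. By the Lipschitz bound and (11),

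$$s_{k+1}=s(\hat H_k)\le s(H_k)+L\epsilon_Nd_k\le\operatorname{tr}H_k+\tfrac12d_k=s_k-\tfrac12d_k.\tag{12}$$

By induction, every $U_k$ is stabilizing and (12) holds for all $k$.

*Convergence.* Summing (12) gives $\sum_kd_k\le2s_0$, so $\hat H_{k-1}-H_k\to0$. Let $H\in S$ be the limit of a subsequence of $(H_k)$. Along that subsequence $\hat H_{k-1}\to H$ as well, and $H_k=T(\hat H_{k-1})$ yields $H=T(H)$. By Lemma 1, $H=H^*$. Since $S$ is compact, $H_k\to H^*$. Therefore $\hat H_k\to H^*$ and $U_{k+1}=g(\hat H_k)\to g(H^*)=U^*$. ∎

## 6 Examples

This section is not needed for the proof. It explains why the two conventions of Section 2 cannot be dropped.

**Example 1 (optimality is relative to stabilizing gains).** Take the scalar problem $A=2$, $B=F=\gamma=1$, $E=0$. The stabilizing gains are $-3<U<-1$, and

$$K_U=3+\frac{(2U+3)^2}{1-(2+U)^2}.$$

Theorem 1 applies with $U^*=-3/2$, although the unstable mode is invisible in the state cost. The gain $U=0$ has zero cost, but it is not a limit of stabilizing gains.

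**Example 2 (stability is discounted stability).** It is known that a discounted optimal gain can have $\rho(A+BU^*)>1$; see [3]. The iterates can have this defect even when $U_0$ and $U^*$ do not. Take $\gamma=1/9$, $B=F=I$, $E=0$ and

$$A=\begin{bmatrix}0&9\\0&0\end{bmatrix},\qquad U_0=\begin{bmatrix}3&0\\-1&-3\end{bmatrix}.$$

Here $U^*=0$, and both $A$ and $A+U_0$ have square zero. The cost series for $U_0$ has two terms, and we find

$$K_{U_0}=\begin{bmatrix}19&30\\30&90\end{bmatrix},\qquad A+g(H_{U_0})=(I+\gamma K_{U_0})^{-1}A=\frac9{208}\begin{bmatrix}0&99\\0&-30\end{bmatrix}.$$

If $\hat H_{-1}=H_{U_0}$, then RLS leaves the estimate unchanged during the first interval. Hence $\rho(A+BU_1)=135/104>1$ for every $N$ and every exploration signal.

The excitation condition of [1] can be met in both examples. By controllability, the plant has a periodic trajectory, of period $p$ say, whose vectors $\bar z_t$ span their space. Start on it and choose $e_t$ so as to follow it. Then $\phi_t=(I-\Lambda_{U_k})\bar z_t$, where $\Lambda_U$ is the linear map $\bar z\mapsto\overline{Z_Uz}$. For stabilizing $U$ the powers of $\Lambda_U$ tend to zero, so $I-\Lambda_U$ is invertible.

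Now $\{U_0\}\cup g(S_r)$ is a compact set of stabilizing gains that depends on neither $N$ nor $\epsilon_0$. For gains in this set the $\phi_t$ are uniformly bounded, and $p$ consecutive steps under one gain give $\sum\phi_t\phi_t'\succeq aI$ with a uniform $a>0$. If $N\ge2p$, any $2p$ consecutive steps contain such a block. For large $N$, the induction in Section 5 therefore maintains both membership in this set and persistent excitation, with $N_0=2p$ and $\epsilon_0=a/(4p)$.

The failure in Example 2 is already present in exact policy iteration. When exact policy iteration and its limit have undiscounted stability, the adaptive algorithm inherits it.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $G_k=T^k(H_{U_0})$. Suppose that $\rho(A+BU)<1$ for $U=U_0$, for $U=U^*$, and for every $U=g(G_k)$. Then for all sufficiently large $N$, every run satisfying (10) has $\rho(A+BU_k)<1$ for all $k$.*

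**Proof.** The proof of Theorem 1 also applies to exact estimates, so $G_k\to H^*$. Choose $\eta>0$ such that $\|G-H^*\|<\eta$ implies $\rho(A+Bg(G))<1$. By (11), there is a $j$ with $s(G_j)<\operatorname{tr}H^*+\eta$.

We have $\|\hat H_k-H_k\|\le\epsilon_Ns_0$, and $T$ is continuous. So for each $k\le j$, $\hat H_k\to G_k$ as $N\to\infty$, uniformly over runs satisfying (10). For large $N$ this settles $U_0,\dots,U_j$ and gives $s_{j+1}=s(\hat H_j)<\operatorname{tr}H^*+\eta$. For $k\ge j$, (2) and (12) then give

$$\|\hat H_k-H^*\|\le d_{k+1}+\operatorname{tr}(H_{k+1}-H^*)=s_{k+1}-\operatorname{tr}H^*<\eta,$$

which settles the remaining gains. ∎

## 7 Conclusions

Under the conventions of Section 2, the convergence theorem of [1] follows from two properties. Exact policy improvement is smooth and does not increase the Q-matrix, and persistently excited RLS shrinks its initial error by a factor that tends to zero with $N$. Inequality (12) combines them and gives stability and convergence in the same induction.

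As in [1], the interval length is shown to exist but is not computed. Explicit values of $r$ and $L$ would supply one. The argument uses the exact regression (8), so it does not cover plants with process or measurement noise.

## A Proof of Lemma 1

*The optimal gain is greedy.* This is Bellman's principle, which we verify with a damped improvement step (compare [3]). Put $V=g(H^*)$ and $D=(U^*-V)'H^*_{22}(U^*-V)\succeq0$. For small $\tau\in(0,1)$, the gain $W=(1-\tau)U^*+\tau V$ is stabilizing. By (4) and (6), the matrix $X=K^*-K_W$ satisfies

$$X-A_W'XA_W=K^*-J_W'H^*J_W=\tau(2-\tau)D.$$

So $X\succeq\tau(2-\tau)D$ by (3), while $X\preceq0$ by (1). Hence $D=0$ and $V=U^*$.

*The improved gain is stabilizing.* Let $H\in\mathcal H$. Then $H\succeq H^*\succeq C$, so $H_{22}\succeq F\succ0$, and $g$ is defined and continuous at $H$. Now put $V=g(H)$. We have

$$H\succeq C+Z_V'HZ_V.\tag{13}$$

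Indeed, this holds for $H=H_U$ by (5) and (6), and it extends to $\mathcal H$ by continuity. Since $g(H^*)=U^*$, equations (5) and (6) also give

$$H^*=C+Z_V'H^*Z_V-M'(V-U^*)'H^*_{22}(V-U^*)M.$$

Subtracting, we find that $Y=H-H^*\succeq0$ satisfies

$$Y-Z_V'YZ_V\succeq M'(V-U^*)'H^*_{22}(V-U^*)M.$$

Suppose that $Z_Vz=\lambda z$ with $|\lambda|\ge1$ and $z\ne0$, possibly complex. The Hermitian form on the left takes the value $(1-|\lambda|^2)z^\dagger Yz\le0$ at $z$. Because $H^*_{22}\succ0$, this forces $(V-U^*)Mz=0$. But then $Z_{U^*}z=Z_Vz=\lambda z$, which is impossible since $U^*$ is stabilizing. Thus $V$ is stabilizing, and $H\in\mathcal D$.

*Monotonicity.* Subtracting equation (5) for $V$ from (13) and applying (3) gives $H\succeq H_V=T(H)$. If equality holds, then by (5) and (6),

$$H=C+Z_V'HZ_V\preceq C+Z_{U^*}'HZ_{U^*}.$$

Subtracting this from equation (5) for $U^*$ and applying (3) gives $H^*\succeq H$. Hence $H=H^*$. ∎

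*Remark.* The first step compares $U^*$ only with nearby gains. Its conclusion gives $H^*\preceq C+Z_U'H^*Z_U$ for every $U$. For stabilizing $U$, it follows that $H^*\preceq H_U$ by (3), and then $K^*\preceq J_U'H^*J_U\preceq K_U$. So a gain that is optimal among those with $\rho(A+BU)<1$ satisfies (1), and that reading of optimality in [1] is also covered.

## B Proof of Lemma 2

Put $\tilde\theta(i)=\hat\theta(i)-\Theta(H_{U_k})$. Substituting (8) into (9a) and comparing with (9b) gives

$$\tilde\theta(i)=\left(I-\frac{P(i-1)\phi_t\phi_t'}{1+\phi_t'P(i-1)\phi_t}\right)\tilde\theta(i-1)=P(i)P(i-1)^{-1}\tilde\theta(i-1).$$

The inverses exist: multiplying (9b) by $P(i-1)^{-1}+\phi_t\phi_t'$ gives the identity, so by induction $P(i)^{-1}=P(i-1)^{-1}+\phi_t\phi_t'\succ0$. Iterating both recursions and using (10), we obtain

$$\tilde\theta(N)=P(N)P_0^{-1}\tilde\theta(0),\qquad P(N)^{-1}\succeq N\epsilon_0I.$$

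Therefore $\|\tilde\theta(N)\|\le\|\tilde\theta(0)\|/(p_0\epsilon_0N)$, and (7) converts this into the stated bound. ∎
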